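\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{enumerate}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\rev}{\mathrm{rev}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Mob}{Mob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Recovering a generic polynomial from its distribution]{Generic Polynomials in Generic Free Variables are Determined by their Distribution up to Reversal}
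\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The distribution of a polynomial $p(X_1,\dots,X_n)$ in free random variables can be computed from $p$ and the marginal distributions. We study the inverse problem of recovering $p$. Let the $X_i$ be bounded and selfadjoint with algebraically independent moments. We prove that in every degree a selfadjoint polynomial with complex coefficients, outside a proper algebraic subset, is determined among all selfadjoint polynomials by the distribution of $p(X_1,\dots,X_n)$, up to reversal of words. If the degree is known, then finitely many moments suffice for generic marginals. The main tool is a formula which expresses the leading poles of an expected resolvent as a sum over paths. In the final section we treat all polynomials in two variables $X,Y$ of degree one in $Y$, including $X+f(X)Yf^*(X)$.
\end{abstract}

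\maketitle
\tableofcontents

\section{Introduction}

Voiculescu's free independence describes the joint behaviour of large random matrices in general position \cite{Voi}. If $X_1,\dots,X_n$ are free and selfadjoint, then the distribution of a selfadjoint polynomial $p(X)=p(X_1,\dots,X_n)$ depends only on $p$ and on the distributions $\mu_1,\dots,\mu_n$ of the variables. It can be computed by subordination. This was done by Biane \cite{Biane} for sums and products, and by Belinschi, Mai and Speicher \cite{BMS} for general polynomials.

Using Boolean cumulants, Lehner and Szpojankowski \cite{LS} found that one scalar subordination function $\delta$ suffices for $X+f(X)Yf^*(X)$. The Cauchy transform of this element is
\begin{equation}\label{eq:LS}
 G(z)=\int\frac{d\mu_X(x)}{z-x-\delta(z)|f(x)|^2},
\end{equation}
and $\delta$ also depends on $f$ only through $|f|^2$. They later extended their calculus to all polynomials \cite{LS2}.

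Formula \eqref{eq:LS} shows that information is lost. The distribution retains only the commutative polynomial $x+|f(x)|^2y$ and forgets the order of the factors. We ask how much a distribution forgets about a general polynomial.

One loss is unavoidable. Let $p^{\rev}$ be obtained from $p$ by reading every word backwards; for selfadjoint $p$ this amounts to conjugating the coefficients. Then $p(X)$ and $p^{\rev}(X)$ always have the same distribution. One might expect much larger losses. There are $n^N$ words of length $N$, but their expectations are linear combinations of only $e^{O(\sqrt N)}$ products of marginal moments. We prove that nevertheless, generically, reversal is the only loss.

Denote by $\cP_d$ the space of polynomials of degree at most $d$ in $n$ noncommuting variables with complex coefficients. By a \emph{free tuple} we mean a tuple of free, bounded, selfadjoint random variables. We call it \emph{transcendental} if the moments $\varphi(X_i^j)$, $1\le i\le n$, $j\geq1$, are algebraically independent over $\Q$. In the sense of Baire category, most $n$-tuples of probability measures on $[-1,1]$ have this property.

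\begin{theorem}\label{thm:main}
Let $n,d\geq2$. There is a nonempty Zariski open set $\cU_d\subseteq\cP_d$ with the following properties.
\begin{enumerate}[(i)]
\item Let $X$ be a transcendental free tuple and let $p\in\cU_d$ be selfadjoint. If $q$ is a selfadjoint polynomial of any degree such that $q(X)$ and $p(X)$ have the same distribution, then $q=p$ or $q=p^{\rev}$.
\item There are an integer $K$ and a nonzero polynomial $\Theta$ in finitely many marginal moments, both depending only on $n$ and $d$, such that the following holds. Let $X$ be a free tuple with $\Theta\neq0$, and let $p\in\cU_d$ and $q\in\cP_d$ be selfadjoint. If
\[
 \varphi(q(X)^l)=\varphi(p(X)^l),\qquad l=1,\dots,K,
\]
then $q=p$ or $q=p^{\rev}$.
\end{enumerate}
\end{theorem}

The selfadjoint elements of $\cU_d$ form an open set of full Lebesgue measure in the selfadjoint part of $\cP_d$. Thus one probability measure on the line encodes all $1+n+\dots+n^d$ coefficients, up to simultaneous conjugation. Under the hypotheses of (ii) they can be estimated consistently, with the same ambiguity, from the eigenvalues of one large matrix (Corollary~\ref{cor:matrices}).

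Theorem~\ref{thm:main} combines two independent results. Write $p\sim q$ if $p(X)$ and $q(X)$ have the same moments for \emph{every} free tuple $X$.
\begin{enumerate}[(a)]
\item For $p\in\cU_d$ and $q\in\cP_d$, not necessarily selfadjoint, $p\sim q$ holds only if $q\in\{p,p^{\rev}\}$ (Theorem~\ref{thm:universal}). For two variables the genericity condition involves only the $O(d^2)$ coefficients of the words $x^a,y^b,x^ay^b,y^bx^a$. All other coefficients are arbitrary.
\item For \emph{all} selfadjoint $p$ and $q$, equality in distribution at one transcendental free tuple implies $p\sim q$ (Theorem~\ref{thm:single}).
\end{enumerate}

The polynomials in \eqref{eq:LS} are not generic. We treat them separately, together with all polynomials of degree one in $Y$ (Theorem~\ref{thm:affine}), and obtain a converse to \eqref{eq:LS}.

\begin{corollary}\label{cor:converse}
Let $(X,Y)$ be a transcendental free pair and let $f\in\C[x]$. A selfadjoint polynomial $q(X,Y)$ has the distribution of $X+f(X)Yf^*(X)$ if and only if $q=x+\tilde f(x)y\tilde f^*(x)$ for a polynomial $\tilde f$ with $|\tilde f|=|f|$ on $\R$.
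\end{corollary}

Let us indicate the idea behind (a). The explicit computations in \cite[Section~6]{LS} evaluate the Cauchy transform of $X$ at the roots of the denominator in \eqref{eq:LS}. The distribution is therefore very sensitive to mass placed near these roots. We start from deterministic variables and place $k$ infinitesimal atoms near the corresponding roots. The strongest singularity then contains a sum over the paths which visit each atom once, and such a path reads the coefficients of the words with $k$ runs. It remains to show that the summation over paths loses no information. We do this by an explicit degeneration to an almost triangular linear system.

The closest earlier results known to us concern isospectrality on all matrices. Vol\v ci\v c \cite[Corollary~4.4]{Volcic} proved that $p(A)$ and $q(A)$ have the same eigenvalues for every tuple of matrices $A$ if and only if $pu=uq$ for some nonzero polynomial $u$; see also Shamovich and Vol\v ci\v c \cite{SV}. There the matrices may be in any relative position, whereas we observe only free position, and only one choice of marginals. Free deconvolution (see, e.g., \cite{ATV}) is the complementary inverse problem, where the polynomial is known and a marginal is not. A classical counterpart of our question, for forms in Gaussian variables, was studied by Gr\"unbaum \cite{Grunbaum}.

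Neither genericity assumption in Theorem~\ref{thm:main} can be dropped, as Section~\ref{sec:examples} shows. We do not classify all exceptional polynomials. In particular, apart from Section~\ref{sec:examples}, we make no uniqueness claim for selfadjoint polynomials with real coefficients. Our argument gives no bound for $K$.

Section~\ref{sec:prelim} collects notation and standard facts. In Section~\ref{sec:poles} we prove the formula for the leading poles. Statement (a) is proved in Section~\ref{sec:universal}. Section~\ref{sec:single} contains statement (b) and the proof of Theorem~\ref{thm:main}. In Section~\ref{sec:examples} we return to $X+f(X)Yf^*(X)$ and discuss exceptional cases.

\section{Preliminaries}\label{sec:prelim}

\subsection{Free products of functionals}
We refer to \cite{NS} for the combinatorics of freeness. Let $(\mathcal A,\varphi)$ be the algebraic free product of unital algebras $\mathcal A_i$ with unital linear functionals. No positivity is required. For $y_j\in\mathcal A_{i_j}$, the vanishing of mixed free cumulants gives
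\begin{equation}\label{eq:moments}
 \varphi(y_1\cdots y_N)=\sum_{\pi}\sum_{\sigma\le\pi}\Mob(\sigma,\pi)\prod_{B\in\sigma}\varphi\Bigl(\prod_{j\in B}y_j\Bigr).
\end{equation}
Here $\pi$ and $\sigma$ are noncrossing partitions of $\{1,\dots,N\}$, the index $i_j$ is constant on each block of $\pi$, and $\Mob$ is the M\"obius function of the lattice of noncrossing partitions. If the $\mathcal A_i$ are commutative, then \eqref{eq:moments} is invariant under rotation and reversal of $(y_1,\dots,y_N)$. In particular $\varphi$ is a trace.

Arrange $1,\dots,N$ on a circle. The Kreweras complement of a noncrossing partition $\sigma$ is a partition of the $N$ arcs $(j,j+1)$ into $N+1-|\sigma|$ blocks. If the arc $(j,j+1)$ is a singleton, then $j$ and $j+1$ lie in one block of $\sigma$. If two arcs $(j,j+1)$ and $(l,l+1)$ form a block, then $\sigma$ joins $j+1$ with $l$, and $l+1$ with $j$.

\subsection{Polynomials and runs}
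Let $\cP=\C\langle x_1,\dots,x_n\rangle$ with $x_i^*=x_i$. A sequence $\mathbf i=(i_1,\dots,i_k)$ is \emph{alternating} if neighbouring entries differ. Every nonempty word has a unique form $x_{i_1}^{e_1}\cdots x_{i_k}^{e_k}$ with $\mathbf i$ alternating and all $e_j\ge1$. We call $k$ its number of \emph{runs}. The span of the words with at least $k$ runs is denoted by $\cR_k$.

For $p\in\cP$ and alternating $\mathbf i$, let $p_{\mathbf i}(a_1,\dots,a_k)$ be the commutative polynomial obtained by replacing each word $x_{i_1}^{e_1}\cdots x_{i_k}^{e_k}$ in $p$ by $a_1^{e_1}\cdots a_k^{e_k}$ and discarding all other words. It is divisible by $a_1\cdots a_k$. We put $p_{\mathbf i}=0$ if $\mathbf i$ is not alternating. Thus $p_i(a)$ and $p_{ij}(a,b)$ record the words with one and two runs.

\subsection{Equivalent polynomials}
For a tuple $\mu=(\mu_1,\dots,\mu_n)$ of unital linear functionals on $\C[x]$, let $\varphi_\mu$ be their free product on $\cP$. The expectation of a word is a polynomial with integer coefficients in the moments $\mu_i(x^j)$.

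\begin{definition}
We write $p\sim q$ if $\varphi_\mu(p^l)=\varphi_\mu(q^l)$ for all $l\geq1$ and all $\mu$.
\end{definition}

The truncated moment vectors of probability measures on a nondegenerate compact interval form a set with nonempty interior. So this agrees with the definition in the introduction. The relation $\sim$ is an algebraic subset of $\cP_d\times\cP_d$.

Suppose that each $\mu_i$ is a compactly supported probability measure whose support has more than $d$ points. Then
\begin{equation}\label{eq:definite}
 \varphi_\mu(p^*p)>0\qquad\text{for }0\neq p\in\cP_d.
\end{equation}
Indeed, $1$ and the alternating products of nonconstant orthogonal polynomials, of total degree at most $d$, form an orthogonal basis of vectors of positive length.

\begin{lemma}\label{lem:basic}
We always have $p\sim p^{\rev}$. If $p\sim q$, then:
\begin{enumerate}[(i)]
\item $p^*\sim q^*$, and $p+c\sim q+c$ for $c\in\C$;
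\item $q-p\in\cR_2$;
\item if $p$ and $q$ are selfadjoint, they have the same total degree and the same degree in each variable.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is the reversal invariance of \eqref{eq:moments}, and (i) is immediate. Point masses show that $p$ and $q$ agree at scalar points. Restriction to the coordinate axes gives (ii). For (iii), evaluate at free semicircular variables and multiply all of them, or one of them, by a real number $t$. By \eqref{eq:definite}, the degree of $\varphi(p^2)$ in $t$ is twice the degree in question.
\end{proof}

\subsection{Facts from algebraic geometry}
We use Chevalley's theorem that images of constructible sets are constructible, and the fact that a Zariski dense constructible set contains a nonempty Zariski open set. Over the reals, projections of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial \cite[Chapter~2]{BCR}. We also need the monodromy form of the uniform position principle.

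\begin{theorem}[{\cite[Chapter~III, \S1]{ACGH}}]\label{thm:UP}
Let $C\subseteq\mathbb P^r$, $r\geq2$, be an irreducible complex curve of degree $e$ which is not contained in a hyperplane. Consider the hyperplanes $H$ which meet $C$ in $e$ distinct points. The variety of tuples $(H,P_1,\dots,P_e)$, where $P_1,\dots,P_e$ is an ordering of $H\cap C$, is irreducible.
\end{theorem}

\section{Poles of resolvents and sums over paths}\label{sec:poles}

\subsection{Infinitesimal atoms}
Fix a set $V$ of $k\geq2$ \emph{vertices}. Each $v\in V$ has a \emph{type} $i(v)\in\{1,\dots,n\}$. A \emph{walk} with $N\ge0$ steps is a sequence $w=(u_0,\dots,u_N)$ of vertices with alternating types. It is \emph{closed} if $N>0$ and $u_N=u_0$. A \emph{path} is a walk which visits every vertex exactly once.

Let $\mathcal A_i$ be the algebra with basis $1$ and $e_v$, $i(v)=i$, where the $e_v$ are mutually orthogonal idempotents. Let $\varphi_\varepsilon$ be the free product of the unital functionals $e_v\mapsto\varepsilon_v$. We define the trace
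\[
 \tau=\text{coefficient of }\prod_{v\in V}\varepsilon_v\text{ in }\varphi_\varepsilon .
\]
For a walk $w$ put $e_w=e_{u_0}\cdots e_{u_N}$.

\begin{lemma}\label{lem:tree}
Let $w$ be a closed walk with $N$ steps.
\begin{enumerate}[(i)]
\item If $N>2k-2$, then $\tau(e_w)=0$.
\item Suppose that $N=2k-2$ and that $w$ ends with a path $(v_k,\dots,v_1)$. Then $\tau(e_w)=1$ if $w=(v_1,\dots,v_{k-1},v_k,v_{k-1},\dots,v_1)$, and $\tau(e_w)=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\tau(e_w)=\tau(e_{u_1}\cdots e_{u_N})$. In \eqref{eq:moments}, a block of $\sigma$ contributes $\varepsilon_v$ if all its positions carry the same vertex $v$, and zero otherwise. Hence the only $\sigma$ which can contribute to $\tau$ is the partition of the positions according to their vertices. If $\tau(e_w)\neq0$, it must be noncrossing with $k$ blocks. Its Kreweras complement has $N+1-k$ blocks and no singletons, because cyclically adjacent vertices differ. Thus $N\geq2(N+1-k)$, which proves (i).

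If $N=2k-2$ and $\tau(e_w)\ne0$, then the complement is a pairing, and it matches each step $u\to v$ with a step $v\to u$. In (ii) the first $k-1$ steps must therefore be the steps $v_j\to v_{j+1}$. This forces the stated form of $w$.

For this walk the blocks of $\sigma$ are two singletons, for $v_1$ and $v_k$, and parallel chords for $v_2,\dots,v_{k-1}$. A noncrossing partition $\pi\ge\sigma$ which joins the blocks of $v_j$ and $v_l$, $j<l$, also joins those of $v_j$ and $v_{j+1}$. These have different types. So only $\pi=\sigma$ occurs in \eqref{eq:moments}, and $\tau(e_w)=1$.
\end{proof}

\subsection{A formula for the leading poles}
Give each vertex a \emph{value} $a_v\in\C$ and substitute
\begin{equation}\label{eq:subst}
 x_i=\sum_{i(v)=i}a_ve_v .
\end{equation}
For a walk $w=(u_0,\dots,u_N)$ write $p(w)=p_{i(u_0),\dots,i(u_N)}(a_{u_0},\dots,a_{u_N})$. If $p$ has no constant term, then \eqref{eq:subst} turns $p$ into $\sum_wp(w)e_w$. We put
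\[
 \gamma_v=\frac1{z-p_{i(v)}(a_v)},\qquad S_p(u,v)=z+p_{i(u)i(v)}(a_u,a_v).
\]

\begin{lemma}\label{lem:poles}
Let $p$ have no constant term and let $h\in\cR_k$. As a formal series in $1/z$,
\[
 \tau\bigl(h(z-p)^{-1}\bigr)=F(z,a,\gamma),
\]
where $F$ is a polynomial in $z^{\pm1}$, the $a_v$, the $\gamma_v$ and the coefficients of $p$ and $h$. Its total degree in the $\gamma_v$ is at most $k$, and the coefficient of $\prod_v\gamma_v$ is
\begin{equation}\label{eq:pathsum}
 \sum_{\text{paths }(v_1,\dots,v_k)}h(v_1,\dots,v_k)\prod_{j=1}^{k-1}S_p(v_{j+1},v_j).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p'+p''$ with $p'=\sum_ip_i(x_i)$ and $p''\in\cR_2$, and put $R=(z-p')^{-1}$. Expand $R$ in a geometric series and group consecutive factors of equal type. This gives
\[
 zR=1+\sum_{w=(u_0,\dots,u_N)}\ \prod_{j=0}^N(z\gamma_{u_j}-1)\;e_w .
\]
Consequently $e_uRe_v=\sum_w\rho(w)e_w$, where the sum is over the walks from $u$ to $v$ and
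\begin{equation}\label{eq:rho}
 \rho(u_0)=\gamma_{u_0},\qquad
 \rho(u_0,\dots,u_N)=z\gamma_{u_0}\gamma_{u_N}\prod_{j=1}^{N-1}(z\gamma_{u_j}-1)\quad(N\geq1).
\end{equation}
In both cases the term of highest degree in $\gamma$ is $z^N\gamma_{u_0}\cdots\gamma_{u_N}$.

Now use $h(z-p)^{-1}=\sum_{l\geq0}hR(p''R)^l$. Under the trace every factor $R$ stands between two idempotents. We obtain a sum over closed walks $w$, each cut into consecutive pieces with common endpoints. The first piece comes from $h$ and has at least $k-1$ steps. The following pieces come alternately from $R$ and $p''$, beginning and ending with $R$. Pieces from $p''$ have at least one step. The contribution of such a walk is $\tau(e_w)$ times the product of the weights $h(\cdot)$, $\rho(\cdot)$ and $p(\cdot)$ of its pieces. By Lemma~\ref{lem:tree}(i) only walks with $N\le2k-2$ steps occur. So the sum is finite, and it defines $F$.

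Among the $N$ cyclic positions, those belonging to pieces from $R$ are exactly those which are not interior to a piece from $h$ or $p''$. Hence the degree in $\gamma$ is at most $N-(k-2)\le k$. Equality requires that $N=2k-2$, that the piece from $h$ has exactly $k-1$ steps, and that each piece from $p''$ is a single step. It also requires the highest terms in \eqref{eq:rho}.

In that case each of the last $k$ entries of $w$ carries its factor $\gamma$. Each of the last $k-1$ steps $u\to v$ is assigned independently either to $R$, with weight $z$, or to $p''$, with weight $p(u,v)$. Its total weight is $S_p(u,v)$. The monomial $\prod_v\gamma_v$ arises precisely when the last $k$ entries form a path. Lemma~\ref{lem:tree}(ii) now gives \eqref{eq:pathsum}.
\end{proof}

\begin{corollary}\label{cor:residue}
Let $p\sim q$, where $p$ has no constant term and all $p_i$ are nonzero. Suppose that $h=q-p\in\cR_k$. Choose $z\neq0$ and values with $p_{i(v)}(a_v)=z$ for all $v\in V$.
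\begin{enumerate}[(i)]
\item If $k=2$ and the two vertices $u,v$ have different types, then
\[
 S_q(u,v)S_q(v,u)=S_p(u,v)S_p(v,u).
\]
\item If $k\geq3$, then the sum \eqref{eq:pathsum} vanishes.
\end{enumerate}
\end{corollary}

\begin{proof}
For arbitrary values $a_v$, the substitution \eqref{eq:subst} pulls $\varphi_\varepsilon$ back to a functional of the form $\varphi_\mu$. Therefore
\[
 0=\tau(q^{l+1}-p^{l+1})=(l+1)\int_0^1\tau\bigl(h(p+th)^l\bigr)\,dt,\qquad l\geq0 .
\]
The $\gamma_v$ are the same for all $p+th$. Let $\bar F$ be the integral over $t$ of the polynomial which Lemma~\ref{lem:poles} associates with $p+th$ and $h$. Then $\bar F(z,a,\gamma)=0$ as a rational function of $z$ and $a$.

Fix $z\ne0$ and nonzero numbers $y_v$. A nonconstant polynomial is an open map, so we can let each $a_v$ tend to the chosen root in such a way that $\gamma_v=y_v/\eta$ with $\eta\to0$. Multiply by $\eta^k$ and pass to the limit. The part of $\bar F$ of degree $k$ in $\gamma$, with coefficients evaluated at the roots, then vanishes at $(y_v)$. Since the $y_v$ are arbitrary, all its coefficients vanish. In particular
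\[
 \int_0^1\sum_{\text{paths}}h(v_1,\dots,v_k)\prod_{j=1}^{k-1}S_{p+th}(v_{j+1},v_j)\,dt=0 .
\]
For $k=2$ the integrand is the derivative of $S_{p+th}(u,v)S_{p+th}(v,u)$. For $k\geq3$ it does not depend on $t$.
\end{proof}

\section{Polynomials with equal moments in all free variables}\label{sec:universal}

\begin{theorem}\label{thm:universal}
Let $n,d\geq2$. There is a nonempty Zariski open set $\cU_d\subseteq\cP_d$ such that for $p\in\cU_d$ and $q\in\cP_d$
\[
 q\sim p\quad\Longleftrightarrow\quad q\in\{p,p^{\rev}\}.
\]
If $n=2$, then membership in $\cU_d$ depends only on $p_1,p_2,p_{12}$ and $p_{21}$.
\end{theorem}

The proof consists of three propositions. The first determines the words with two runs, up to a separate reversal for each pair of variables. The second determines all words with more runs. The third shows that the separate reversals must agree.

For a set $E$ of unordered pairs of distinct indices, let $p^E$ be obtained from $p$ by reversing the words $x_i^ax_j^b$ with $\{i,j\}\in E$. The map $p\mapsto p^E$ is a linear involution of $\cP_d$ which commutes with $*$.

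\begin{proposition}\label{prop:two}
There is a nonempty Zariski open set $\cU'\subseteq\cP_d$, defined in terms of the $p_i$ and $p_{ij}$ only, with the following property. If $p\in\cU'$, $q\in\cP_d$ and $q\sim p$, then $q-p^E\in\cR_3$ for some $E$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic} we may discard the constant terms, and $q_i=p_i$ for all $i$. Fix $i\neq j$. Assume that $p_i$ and $p_j$ have degree $d$, have simple zeros at $0$ and have no common critical value. These conditions hold generically. The projective closure $C$ of the curve $p_i(a)=p_j(b)$ is then a smooth plane curve, so it is irreducible of genus $(d-1)(d-2)/2$.

Regard $z=p_i(a)=p_j(b)$ as a function on $C$, and consider the space of functions
\[
 L=\{cz+ab\,s(a,b)\ :\ c\in\C,\ \deg s\le d-2\}.
\]
An element of $L$ determines $c$, because at the origin $z$ has a simple zero and $ab$ a double zero. It then determines $s$, because $\deg s<d$. By Corollary~\ref{cor:residue}(i),
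\begin{equation}\label{eq:product}
 \bigl(z+q_{ij}(a,b)\bigr)\bigl(z+q_{ji}(b,a)\bigr)=\bigl(z+p_{ij}(a,b)\bigr)\bigl(z+p_{ji}(b,a)\bigr)\quad\text{on }C,
\end{equation}
and all four factors lie in $L$.

We claim that for generic $(S,S')\in L^2$, every factorization $SS'=TT'$ with $T,T'\in L$ has $T$ proportional to $S$ or to $S'$. For $d=2$ this is unique factorization of binary quadratic forms, since $L$ is spanned by $z$ and $ab$, whose ratio is not constant.

Let $d\geq3$. The functions $a$ and $b$ are ratios of elements of $L$. So $L$ maps $C$ birationally onto a nondegenerate projective curve, say of degree $e$. A nonzero $S\in L$ defines a hyperplane, whose pullback is a divisor $D(S)$ of degree $e$ on $C$. A factorization gives
\[
 D(T)+D(T')=D(S)+D(S').
\]
Suppose that $S,S'$ are generic and that $T$ is proportional to neither of them. Then $D(T)$ arises from $D(S)$ by exchanging $l$ of its points for $l$ points of $D(S')$, where $0<l<e$. Thus for suitable orderings $P_1,\dots,P_e$ of $D(S)$ and $P_1',\dots,P_e'$ of $D(S')$ we have a linear equivalence
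\begin{equation}\label{eq:lineq}
 P_1+\dots+P_l\equiv P_1'+\dots+P_l' .
\end{equation}

Let $I$ be the irreducible variety from Theorem~\ref{thm:UP}. Condition \eqref{eq:lineq} is closed in $I\times I$, and $I\times I$ projects to the pairs of hyperplanes with finite fibres. If the claim failed on a Zariski dense set of pairs, then for some $l$ condition \eqref{eq:lineq} would hold on all of $I\times I$. Interchanging $P_l$ and $P_{l+1}$ would give $P_l\equiv P_{l+1}$. This is impossible for distinct points on a curve of positive genus, and the claim follows.

In \eqref{eq:product} all factors have $c=1$, so proportional factors are equal. Hence for generic $p_{ij},p_{ji}$ the only solutions $(q_{ij},q_{ji})$ are those given by $p$ and by $p^{\rev}$. The set of $(p_i,p_j,p_{ij},p_{ji})$ with this property is constructible, and we have shown that it is Zariski dense. So it contains a nonempty open set. We intersect these sets over all pairs $i\ne j$.
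\end{proof}

\begin{proposition}\label{prop:higher}
There is a nonempty Zariski open set $\cU''\subseteq\cP_d$, defined in terms of the $p_i$ and $p_{ij}$ only, with the following property. If $p\in\cU''$, $q\in\cP_d$, $q\sim p$ and $q-p\in\cR_3$, then $q=p$.
\end{proposition}

\begin{proof}
We may assume that $d\geq3$ and discard the constant terms.

\emph{Step 1: reduction to a linear system.}
Take as parameters a number $z$, numbers $\lambda_{i,\alpha}$ for $1\le i\le n$ and $1\le\alpha\le d$, and polynomials $t_{ij}(a,b)$ of degree at most $d-2$ for $i\neq j$. If $z$ and all $\lambda_{i,\alpha}$ are nonzero, put
\begin{equation}\label{eq:param}
 p_i(a)=z-z\prod_{\alpha=1}^d\Bigl(1-\frac a{\lambda_{i,\alpha}}\Bigr),\qquad p_{ji}(b,a)=ab\,t_{ij}(a,b).
\end{equation}
Then $p_i(\lambda_{i,\alpha})=z$. Every family $(p_i,p_{ij})$ coming from $\cP_d$ with all $\deg p_i=d$ arises in this way.

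Fix $3\le k\le d$. Let $h\in\cP_d$ be an unknown combination of words with exactly $k$ runs. For each choice of types $i(v)$ and values $a_v\in\{\lambda_{i(v),1},\dots,\lambda_{i(v),d}\}$, require that \eqref{eq:pathsum} vanish. This is a linear system for $h$ whose entries are polynomials in the parameters.

We shall find one choice of parameters, with $z=0$, for which these systems have only the trivial solution. The same is then true on a nonempty Zariski open set of parameters. The image of this set under \eqref{eq:param} contains a nonempty open set, which defines $\cU''$. For $p\in\cU''$, Corollary~\ref{cor:residue}(ii) shows that $q-p\in\cR_k$ implies $q-p\in\cR_{k+1}$. Since $\cP_d\cap\cR_{d+1}=0$, the proposition will follow.

\emph{Step 2: the special parameters.}
Put $z=0$ and $\lambda_{i,\alpha}=\alpha$. We only use the values $1,\dots,d-1$. Define
\[
 t_{ij}(a,b)=\sum_{r=1}^{d-1}c_{ij}(r)\prod_{l=1}^{r-1}(b-l)\prod_{l=r+1}^{d-1}(l-a),\qquad
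 c_{ij}(r)=\begin{cases}r,&i<j,\\ 1,&i>j.\end{cases}
\]
For $a,b\in\{1,\dots,d-1\}$, the $r$-th summand is positive if $a\le r\le b$ and zero otherwise. Hence $t_{ij}(a,b)>0$ for $a\le b$, and $t_{ij}(a,b)=0$ for $a>b$. Moreover
\begin{equation}\label{eq:diag}
 t_{ij}(r,r)/t_{ji}(r,r)=r\qquad\text{for }i<j.
\end{equation}

Write $h_{\mathbf i}=a_1\cdots a_k\,g_{\mathbf i}$ with $\deg g_{\mathbf i}\le d-k$. Only paths with weakly increasing values contribute to \eqref{eq:pathsum}, and all of them have the same sequence of values $\alpha=(\alpha_1,\dots,\alpha_k)$. After removal of a common nonzero factor, a path with types $\mathbf i$ contributes
\[
 g_{\mathbf i}(\alpha)\,W(\mathbf i,\alpha),\qquad W(\mathbf i,\alpha)=\prod_{j=1}^{k-1}t_{i_ji_{j+1}}(\alpha_j,\alpha_{j+1})>0 .
\]

For integers $0=\beta_0<\beta_1<\dots<\beta_k\le d$ let
\[
 N_\beta(a_1,\dots,a_k)=\prod_{j=1}^k\ \prod_{\beta_{j-1}<l<\beta_j}(a_j-l).
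\]
The leading monomials of the $N_\beta$ run through all monomials of degree at most $d-k$, each exactly once. So we can expand $g_{\mathbf i}=\sum_\beta g_{\mathbf i,\beta}N_\beta$. At an integer point $\alpha$,
\begin{equation}\label{eq:support}
 N_\beta(\alpha)\neq0\quad\Longleftrightarrow\quad\text{for every }j,\ \ \alpha_j\le\beta_{j-1}\ \text{ or }\ \alpha_j\geq\beta_j .
\end{equation}

\emph{Step 3: distinct values.}
If $1\le\alpha_1<\dots<\alpha_k\le d-1$, then at most one path contributes. Hence $g_{\mathbf i}(\alpha)=0$ for every $\mathbf i$. By \eqref{eq:support} and induction on $j$, the condition $N_\beta(\alpha)\neq0$ implies $\beta_j\le\alpha_j$ for all $j$. Also $N_\alpha(\alpha)\neq0$. The system is triangular, and it gives $g_{\mathbf i,\beta}=0$ whenever $\beta_k<d$.

\emph{Step 4: one repeated value.}
Suppose that some coefficient is nonzero. Among all nonzero $g_{\mathbf i,\beta}$ choose one for which $\beta_2+\dots+\beta_{k-1}-\beta_1$ is maximal. For $j=1,2$ put
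\[
 \alpha^{(j)}=(\beta_1,\dots,\beta_j,\beta_j,\dots,\beta_{k-1}).
\]
By \eqref{eq:support}, $N_\beta(\alpha^{(j)})\neq0$.

Let $\beta'$ satisfy $\beta'_k=d$ and $N_{\beta'}(\alpha^{(j)})\neq0$. Applying \eqref{eq:support} from the left, as in Step~3, gives $\beta_l'\le\beta_l$ for $l\le j$. Applying it from the right, starting with $\alpha_k^{(j)}<d=\beta_k'$, gives $\beta_l'\geq\beta_l$ for $j\le l\le k-1$. In particular $\beta_1'\le\beta_1$, and $\beta_l'\geq\beta_l$ for $l\geq2$. By maximality, only $\beta'=\beta$ can carry a nonzero coefficient. So for every sequence of types $\mathbf j$,
\[
 g_{\mathbf j}(\alpha^{(j)})=g_{\mathbf j,\beta}\,N_\beta(\alpha^{(j)}).
\]

Vertices with the values $\alpha^{(j)}$ have exactly two weakly increasing orderings. They differ by the transposition $s_j$ of the positions $j$ and $j+1$. We obtain
\begin{equation}\label{eq:swap}
 g_{\mathbf j,\beta}\,W(\mathbf j,\alpha^{(j)})=-g_{s_j\mathbf j,\beta}\,W(s_j\mathbf j,\alpha^{(j)}),\qquad j=1,2,
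\end{equation}
where terms belonging to sequences which are not alternating are zero. Let the symmetric group $\mathfrak S_3$ permute the first three entries of $\mathbf i$. By \eqref{eq:swap}, all six sequences $\sigma\mathbf i$ are alternating and all $g_{\sigma\mathbf i,\beta}$ are nonzero. In particular $i_1,i_2,i_3$ are distinct.

For fixed $j$, multiply the equations \eqref{eq:swap} for $\mathbf j=\sigma\mathbf i$ over the three even permutations $\sigma$. This gives
\begin{equation}\label{eq:holonomy}
 \prod_{\sigma\in\mathfrak S_3}W(\sigma\mathbf i,\alpha^{(j)})^{\sgn\sigma}=-\prod_{\sigma\in\mathfrak S_3}g_{\sigma\mathbf i,\beta}^{-\sgn\sigma}.
\end{equation}
The right side does not depend on $j$. On the left side, the factors of all steps after the second cancel, since each of $i_1,i_2,i_3$ is in third place for one even and one odd permutation. What remains is $H(\alpha_1^{(j)},\alpha_2^{(j)})\,H(\alpha_2^{(j)},\alpha_3^{(j)})$, where
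\[
 H=\frac{t_{i_1i_2}\,t_{i_2i_3}\,t_{i_3i_1}}{t_{i_2i_1}\,t_{i_3i_2}\,t_{i_1i_3}} .
\]
Comparing \eqref{eq:holonomy} for $j=1$ and $j=2$, we find $H(\beta_1,\beta_1)=H(\beta_2,\beta_2)$. By \eqref{eq:diag}, either $H(r,r)=r$ for all $r$, or $H(r,r)=1/r$ for all $r$. This contradicts $\beta_1<\beta_2$. Hence $h=0$.
\end{proof}

\begin{proposition}\label{prop:sync}
Suppose that $E$ contains some pairs but not all. Let $Z_E$ be the set of $p\in\cP_d$ for which there is $q\in\cP_d$ with $q\sim p$ and $q-p^E\in\cR_3$. Then $Z_E$ is not Zariski dense in $\cP_d$.
\end{proposition}

\begin{proof}
The set $Z_E$ is constructible. If it is dense, it contains a nonempty Zariski open set $O$. We may shrink $O$ so that $p^E\in\cU''$ for all $p\in O$.

Let $p\in O$ be selfadjoint and let $q$ be as in the definition of $Z_E$. Then $q\in\cU''$, $q^*\sim q$ and $q^*-q\in\cR_3$. By Proposition~\ref{prop:higher}, $q$ is selfadjoint. For free standard semicircular variables we have $\varphi(q^*q)=\varphi(p^2)$. So by \eqref{eq:definite}, $q$ stays bounded when $p$ does.

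The selfadjoint elements of $O$ are dense, in the Euclidean topology, in the selfadjoint part of $\cP_d$. Passing to limits, we find for \emph{every} selfadjoint $p\in\cP_d$ a selfadjoint $q\sim p$ with $q-p^E\in\cR_3$. If $p$ has degree two, then so has $q$ by Lemma~\ref{lem:basic}(iii). Thus $p\sim p^E$ for all selfadjoint quadratic $p$.

There are three indices, say $1,2,3$, such that $E$ contains exactly one or exactly two of the pairs formed from them. Let $p=\sum_{i,j\le3}c_{ij}x_ix_j$, where the matrix $c$ is Hermitian with zero diagonal. For free standard semicircular variables, summation over the five noncrossing pairings of six points gives
\[
 \varphi(p^3)=\Tr c^3+3\Tr c\,\Tr c^2+(\Tr c)^3=6\operatorname{Re}(c_{12}c_{23}c_{31}).
\]
Take $c_{12}=c_{23}=c_{31}=e^{\sqrt{-1}\pi/3}$. Then $\varphi(p^3)=-6$. Passing to $p^E$ conjugates one or two of these entries, so $\varphi((p^E)^3)=3$. This is a contradiction.
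\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\cU_d$ be $\cU'\cap\cU''$ with the Zariski closures of the sets $Z_E$ removed. For $n=2$ there are no such sets. Let $p\in\cU_d$, $q\in\cP_d$ and $q\sim p$. By Propositions~\ref{prop:two} and~\ref{prop:sync}, $q-p^E\in\cR_3$, where $E$ is empty or contains all pairs. So either $q-p$ or $q^{\rev}-p$ lies in $\cR_3$. Since $q^{\rev}\sim q$, Proposition~\ref{prop:higher} gives $q=p$ or $q^{\rev}=p$. The converse is contained in Lemma~\ref{lem:basic}.
\end{proof}

\section{From one free tuple to all free tuples}\label{sec:single}

The next theorem makes no genericity assumption on the polynomials.

\begin{theorem}\label{thm:single}
\begin{enumerate}[(i)]
\item Let $p,q\in\cP$ be selfadjoint. If $p(X)$ and $q(X)$ have the same distribution for one transcendental free tuple $X$, then $p\sim q$.
\item For all $n,d$ there are an integer $K\ge2$ and a nonzero polynomial $\Theta$ in the marginal moments of order at most $Kd$ with the following property. If $X$ is a free tuple with $\Theta\neq0$, if $p,q\in\cP_d$ are selfadjoint, and if the first $K$ moments of $p(X)$ and $q(X)$ agree, then $p\sim q$.
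\end{enumerate}
\end{theorem}

\subsection{Sending mass to infinity}
The difficulty is that the coefficients of $p$ and $q$ may depend on the marginals. A finiteness argument will confine this dependence to finitely many moments, and the following lemma removes it. The rank estimate in its proof is standard; compare \cite{BV}.

\begin{lemma}\label{lem:tail}
Let $p,q$ be selfadjoint, let $\mu_1,\dots,\mu_n$ be compactly supported probability measures on $\R$ with infinite supports, and let $r_1,\dots,r_n\geq0$. Suppose that $\varphi_\nu(p^l)=\varphi_\nu(q^l)$ for all $l$, whenever each functional $\nu_i$ has the same moments as $\mu_i$ up to order $r_i$. Then $p\sim q$.
\end{lemma}

\begin{proof}
It suffices to show that the hypothesis persists when one positive index, say $r=r_1$, is lowered by one.

Let $\nu_1,\dots,\nu_n$ be compactly supported probability measures with infinite supports. Assume that $\nu_i$ agrees with $\mu_i$ up to order $r_i$ for $i\geq2$, that $\nu_1$ agrees with $\mu_1$ up to order $r-1$, and that
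\[
 c=\mu_1(x^r)-\nu_1(x^r)>0 .
\]
For $T>0$ there is a unique real polynomial $u_T$ of degree at most $r$ with
\[
 \int x^ju_T\,d\nu_1=-cT^{j-r}\quad(0\le j<r),\qquad\int x^ru_T\,d\nu_1=0 .
\]
Its coefficients tend to $0$ as $T\to\infty$. So for large $T$
\[
 \nu_1^T=(1+u_T)\,\nu_1+cT^{-r}\delta_T
\]
is a probability measure. It agrees with $\mu_1$ up to order $r$, and it tends to $\nu_1$ in total variation.

Couple $\nu_1$ and $\nu_1^T$ by commuting variables $X_1$ and $X_1^T$ which differ with probability $\eta_T\to0$. Take the tracial free product with variables $X_2,\dots,X_n$ of distributions $\nu_2,\dots,\nu_n$, and put $X^T=(X_1^T,X_2,\dots,X_n)$.

Let $\rk$ denote the trace of the support projection. It is subadditive, it does not increase under multiplication, and $|\varphi(A)|\le\|A\|\rk A$. Hence $\rk(p(X^T)-p(X))\le C\eta_T$, with $C$ depending only on $p$. The resolvent identity gives
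\[
 \bigl|\varphi\bigl((z-p(X^T))^{-1}\bigr)-\varphi\bigl((z-p(X))^{-1}\bigr)\bigr|\le\frac{2C\eta_T}{\operatorname{Im}z},\qquad\operatorname{Im}z>0 .
\]
The same holds for $q$. By hypothesis $p(X^T)$ and $q(X^T)$ have the same distribution. So the same is true for $p(X)$ and $q(X)$.

Fix $l$. The difference $\varphi_\nu(p^l)-\varphi_\nu(q^l)$ is a polynomial in finitely many of the moments which are no longer prescribed. Taking $\nu_i=(1+w_i)\mu_i$ with small real polynomials $w_i$, we see that the tuples just considered fill a nonempty open set of values of these moments. Hence the polynomial vanishes identically.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(i) The marginals have infinite supports, since otherwise a Hankel determinant would vanish. Let $F_r$ be the field generated over $\Q$ by the marginal moments of order at most $r$. Let $F_r'$ be obtained from $F_r$ by adjoining the coefficients of $p$ and $q$. The transcendence degree of $F_r'$ over $F_r$ is finite and nonincreasing in $r$. Choose $r$ beyond which it is constant.

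By additivity of transcendence degrees, the moments of order greater than $r$ are algebraically independent over $F_r'$. The equations $\varphi(p(X)^l)=\varphi(q(X)^l)$ therefore hold identically in these moments. Now apply Lemma~\ref{lem:tail}.

(ii) Let $\xi$ be real coordinates for pairs of selfadjoint elements of $\cP_d$, given by real and imaginary parts of coefficients. Then
\[
 \Delta_l=\varphi_\mu(p^l)-\varphi_\mu(q^l)
\]
is a polynomial over $\Q$ in $\xi$ and the moments of order at most $ld$. Regard all moments as indeterminates and let $F$ be the field they generate over $\Q$. The ring $F[\xi]$ is Noetherian. So there is an even $K\geq2$ such that every $\Delta_l$ lies in the ideal generated by $\Delta_1,\dots,\Delta_K$. Clearing denominators, we get polynomial identities
\begin{equation}\label{eq:ideal}
 D_l\Delta_l=\sum_{j=1}^KA_{lj}\Delta_j ,
\end{equation}
where $D_l$ is a nonzero polynomial over $\Q$ in the moments alone.

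Put $r=Kd$. Let $\Omega\subseteq\R^{nr}$ be the open set of vectors of moments up to order $r$ whose $n$ Hankel matrices of size $r/2+1$ are positive definite. Each point of $\Omega$ is represented by finitely supported measures. As $\Omega$ is open, each point is a proper convex combination of another point of $\Omega$ and the moment vector of uniform distributions on $[0,1]$. So it is also represented by compactly supported measures with infinite supports.

Let $B\subseteq\Omega$ consist of the points for which some $\xi$ satisfies $\Delta_1=\dots=\Delta_K=0$ and $p\not\sim q$. This set is semialgebraic. Consider a point of $\Omega$ with algebraically independent coordinates. After these are substituted, each $D_l$ is still a nonzero polynomial in the higher moments. If $\Delta_1=\dots=\Delta_K=0$ at this point and some $\xi$, then by \eqref{eq:ideal} every $\Delta_l$ vanishes identically in the higher moments. Lemma~\ref{lem:tail} gives $p\sim q$, so the point is not in $B$.

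Such points are dense, and hence $B$ has empty interior. Let $\Theta$ be the product of the $n$ Hankel determinants and a nonzero polynomial vanishing on $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases Theorem~\ref{thm:single} gives $p\sim q$. In case (i), Lemma~\ref{lem:basic}(iii) then shows that $q\in\cP_d$. Theorem~\ref{thm:universal} completes the proof.
\end{proof}

\subsection{Recovering the polynomial from eigenvalues}
Write $\tr$ for the normalized trace of a matrix.

\begin{corollary}\label{cor:matrices}
Let $X$ be a free tuple with $\Theta\neq0$ and let $p\in\cU_d$ be selfadjoint. Let $X^{(N)}$ be tuples of Hermitian matrices whose joint moments converge to those of $X$. Let $p_N$ minimize
\[
 q\longmapsto\sum_{l=1}^K\bigl|\varphi(q(X)^l)-\tr\bigl(p(X^{(N)})^l\bigr)\bigr|^2
\]
over the selfadjoint elements of $\cP_d$. Then the distance from $p_N$ to $\{p,p^{\rev}\}$ tends to zero.
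\end{corollary}

\begin{proof}
The Hankel factors of $\Theta$ ensure that \eqref{eq:definite} holds. So the term $l=2$ shows that minimizers exist and stay bounded. The value of the sum at $q=p$ tends to zero. Hence, for every limit point $q$ of $(p_N)$, the first $K$ moments of $q(X)$ and $p(X)$ agree. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

The polynomial $p_N$ is computed from the limiting marginals and the eigenvalues of the single matrix $p(X^{(N)})$. The convergence hypothesis holds almost surely for uniformly bounded Hermitian matrices with the prescribed limiting distributions, conjugated by independent Haar unitaries.

\section{The polynomial $X+f(X)Yf^*(X)$ and other exceptional cases}\label{sec:examples}

\subsection{Polynomials of degree one in $Y$}
Let $n=2$ and write $x,y$ for the variables. A polynomial of degree at most one in $y$ has the form
\[
 p=g(x)+\sum_{j,l}c_{jl}\,x^jyx^l .
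\]
We call $Q(a,b)=\sum c_{jl}a^jb^l$ its \emph{kernel}. For example, $x+f(x)yf^*(x)$ has the kernel $f(a)f^*(b)$, and the anticommutator has the kernel $a+b$. In this class the relation $\sim$ can be described completely. The proof uses cycles of length two and three, as is customary for matrices with equal principal minors; compare Loewy \cite{Loewy}.

\begin{theorem}\label{thm:affine}
Let $p$ and $\tilde p$ be of this form, with data $(g,Q)$ and $(\tilde g,\tilde Q)$. Then $p\sim\tilde p$ if and only if $g=\tilde g$ and there is a nonzero rational function $u$ such that
\[
 \tilde Q(a,b)=\frac{u(a)}{u(b)}\,Q(a,b)\qquad\text{or}\qquad\tilde Q(a,b)=\frac{u(a)}{u(b)}\,Q(b,a).
\]
\end{theorem}

\begin{proof}
Reversal exchanges the two alternatives. Assume the first, together with $g=\tilde g$. If the spectrum of $X$ avoids the zeros and poles of $u$, then $\tilde p(X,Y)=u(X)p(X,Y)u(X)^{-1}$, so the moments agree. The truncated moment vectors of such $X$ form a set with nonempty interior. Hence $p\sim\tilde p$.

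Conversely, let $p\sim\tilde p$. Then $g=\tilde g$ by Lemma~\ref{lem:basic}. Express $\varphi(p(X,Y)^l)$ in the free cumulants of $Y$. The coefficient of the $l$-th cumulant is
\[
 \int Q(a_1,a_2)Q(a_2,a_3)\cdots Q(a_l,a_1)\,d\mu_X(a_1)\cdots d\mu_X(a_l).
\]
This is homogeneous of degree $l$ in $\mu_X$. By polarization, the symmetrized integrands for $Q$ and $\tilde Q$ agree. Put $T(a,b,c)=Q(a,b)Q(b,c)Q(c,a)$ and define $\tilde T$ likewise. For $l=2,3$ we obtain
\begin{align*}
 \tilde Q(a,b)\tilde Q(b,a)&=Q(a,b)Q(b,a),\\
 \tilde T(a,b,c)+\tilde T(a,c,b)&=T(a,b,c)+T(a,c,b).
\end{align*}
By the first identity, the two summands on the left of the second have the same product as the two on the right. Polynomials form an integral domain, so after reversing $p$ if necessary we have $\tilde T=T$.

If $Q=0$, then $\tilde Q=0$. Otherwise $\rho=\tilde Q/Q$ satisfies $\rho(a,c)\rho(c,a)=1$ and $\rho(a,b)\rho(b,c)\rho(c,a)=1$. Thus $\rho(a,b)=\rho(a,c)/\rho(b,c)$, and we take $u=\rho(\cdot,c)$ for a generic number $c$.
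\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
Put $p=x+f(x)yf^*(x)$, and suppose that $q(X,Y)$ has the distribution of $p(X,Y)$. Then $q\sim p$ by Theorem~\ref{thm:single}, and $q$ has degree at most one in $y$ by Lemma~\ref{lem:basic}. By Theorem~\ref{thm:affine}, $q(x,0)=x$, and the kernel of $q$ has rank at most one and equals $|f(a)|^2$ on the real diagonal. The coefficient matrix of this kernel is Hermitian. So the kernel is $\tilde f(a)\tilde f^*(b)$ with $|\tilde f|=|f|$ on $\R$.

The converse is the invariance visible in \eqref{eq:LS}. For $f\neq0$ it also follows from Theorem~\ref{thm:affine} with $u=\tilde f/f$.
\end{proof}

\subsection{Both genericity assumptions are needed}

\begin{example}
Let $f$ have $m$ simple zeros, all in the upper half-plane. Replacing any subset of them by their conjugates does not change $|f|$ on $\R$. This yields $2^m$ different selfadjoint polynomials $x+\tilde f(x)y\tilde f^*(x)$ which have the same distribution for every free pair. For $m\geq2$ they are not all related by reversal. So $\cU_d$ cannot be replaced by $\cP_d$ in general, and the size of an equivalence class can grow exponentially with the degree.
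\end{example}

\begin{example}
The joint distribution of a free standard semicircular tuple $S$ is invariant under real orthogonal matrices $O$. Hence $p(S)$ and $p(OS)$ have the same distribution for every selfadjoint $p$. So a condition on the marginals is necessary in Theorem~\ref{thm:main}, even for generic $p$. We do not know whether rotations and reversal are the only ambiguities for a generic polynomial in semicircular variables.
\end{example}

\end{document}
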